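# Counterexamples to the Linear Stability Hypothesis in Wide Two-Layer Tanh Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear stability hypothesis asserts that nonlinear training prefers linearly stable global minimizers. It predicts that a target function becomes recoverable once the sample size reaches its model rank, however wide the network is. In this work, we disprove the hypothesis for two-layer tanh convolutional networks trained by gradient flow from a Gaussian initialization of small scale $\sigma$. Take $n\le d$ linearly independent inputs in $\mathbb R^d$ and $m$ channels. With probability tending to one as $m\to\infty$, training reaches zero loss at a linearly unstable minimizer whose output is almost a linear function. We prove this (i) for all such data when $\sigma=m^{-\gamma}$ with $1/2\le\gamma<1$; (ii) for every $\gamma\ge1/2$, when the patches do not overlap, the inputs are generic, the labels come from a nonzero network, and $n$ satisfies an explicit condition; and (iii) for every $\sigma\le1/m$ on specially constructed data. In each setting the target can be linearly stable, with model rank at most $2\sqrt d$. For a normalized one-channel target with $\sqrt d$ non-overlapping patches, we also prove that a one-channel network recovers it exactly from $O(\sqrt d\log d)$ Gaussian samples with high probability. Widening alone can therefore destroy recovery.

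## 1 Introduction

A linear model recovers a target once it has as many generic samples as parameters. For an overparameterized nonlinear model, it is not known which quantity replaces the parameter count. Zhang et al. [1] proposed the *model rank*, the smallest dimension of a tangent function space at the target. They proved that the target becomes *linearly stable* when the sample size reaches this number. They then stated the *linear stability hypothesis*: nonlinear training, such as gradient descent from a small initialization, tends to select linearly stable global minimizers.

Several conclusions of [1] rest on this hypothesis. Widening a network never raises the model rank, so it should cost almost no data, a property called *free expressiveness*. Weight sharing lowers the model rank, so it should save a corresponding amount of data.

Later work has developed the local theory. This includes optimistic sample sizes [2], the geometry of the target set [3], and the rank of deep tanh networks [4]. Small-initialization trajectories for one-neuron targets were studied in [5], where the recovery thresholds were measured experimentally. These results do not identify the minimizer selected by a complete training run from a random initialization.

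In this work, we follow such runs to the end for two-layer tanh convolutional neural networks (CNNs). A wide network spreads its weights over many channels, so that every channel stays in the linear range of tanh. If a linear function can interpolate the data, training ends before any channel leaves this range. For fully-connected networks this is harmless, since the model rank of a nonzero target exceeds the input dimension $d$. With weight sharing, the model rank can be of order $\sqrt d$, and the hypothesis fails.

It is known that networks resemble linear models early in training [6], and the initial stage of condensation is analyzed by linearizing at the origin [7]. Our difficulty is to keep this description valid forever. From a small initialization, a linear network can pass near many saddle points [8, 9]. Each escape amplifies the nonlinear terms, and a long plateau would let a few channels grow. We control both effects.

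Imbalance arguments give convergence rates for exactly linear networks [10, 11], but these rates degenerate as the initialization vanishes. For ReLU networks, overparameterization is known to slow convergence [12], and a small initialization can prevent interpolation [13]. In our examples, training reaches zero loss and selects the wrong function.

Section 2 fixes the setting, and Section 3 states the results. Section 4 presents the three estimates behind the main theorem. All proofs are in the Appendix.

## 2 Linear stability hypothesis

A *patch map* $P:\mathbb R^d\to\mathbb R^{p\times s}$ lists $p$ patches of the input as rows. Each patch consists of $s$ distinct coordinates, and every coordinate occurs in some patch. The two-layer tanh-CNN with $m$ channels is

$$f_\theta(x)=\sum_{c=1}^m\phi(x;z_c),\qquad \phi(x;z)=a^{\mathsf T}\tanh(P(x)k),\qquad z=(a,k)\in\mathbb R^{D},\quad D=p+s.$$

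We use two examples.

- **Stride one.** The input is a $d_0\times d_0$ image, and the patches are all its $s_0\times s_0$ squares. This is the image model of [1].
- **Non-overlapping patches.** Here $d=ps$, and $P$ reshapes the input. We always take $p\ge s\ge2$.

Given data $(x_\mu,y_\mu)_{\mu\le n}$, put $r_\mu=f_\theta(x_\mu)-y_\mu$ and $L=\frac12|r|^2$. Training is the gradient flow

$$\dot\theta=-\nabla L(\theta),\qquad z_c(0)=\sigma\xi_c,\qquad \xi_c\sim N(0,I_D)\ \text{independent}.$$

We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the operator norm.

The model rank at $\theta$ is $\dim\operatorname{span}\{\partial_{\theta_i}f_\theta\}$. The model rank of a function is the minimum over the parameters representing it. A zero-loss minimizer is linearly stable if and only if no nonzero function in this span vanishes at all training inputs [1, Lemma 1]. Its model rank is then at most $n$. A function is linearly stable if some parameter representing it is.

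A target with $m^*$ channels has model rank at most $m^*D$ at every width $m\ge m^*$, because zero channels contribute no tangent functions. It is linearly stable for almost all inputs when $n\ge m^*D$ [1, Theorem 1]. The hypothesis predicts recovery in this range.

The scales $\sigma=m^{-\gamma}$ with $\gamma>1/2$ correspond to the condensed regime of [14], which [1] cites in support of the hypothesis. Such training is not lazy: $|\theta(0)|\to0$, whereas fitting nonzero labels requires $|\theta|$ to be bounded below.

## 3 Target recovery in wide and narrow CNNs

### 3.1 Wide networks stay linear

**Definition 1 (regular sample size).** For non-overlapping patches, $n\le d$ is *regular* if $h=\lceil n/p\rceil$ satisfies

$$(h-1)(p+s-h+1)<n\le h(p-s+h).$$

The value $n=d$ is always regular. At most $\sum_{h<s}2h(s-h)=(s^3-s)/3$ values of $n\le d$ are not regular.

**Definition 2 (isotropic data).** Data are *isotropic* if $P(x_1)$ has orthonormal columns, $y_1>0$, and $\langle P(x_1),P(x_\mu)\rangle=y_\mu=0$ for all $\mu\ge2$.

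**Theorem 1 (wide tanh-CNNs stay linear, see Appendix A for proof).** Fix a patch map and data with $n\le d$ linearly independent inputs. Assume one of the following.

1. **Setting (i).** $\sigma=m^{-\gamma}$ with $1/2\le\gamma<1$. The labels are arbitrary.
2. **Setting (ii).** $\sigma=m^{-\gamma}$ with any fixed $\gamma\ge1/2$. The patches do not overlap and $n$ is regular. The labels come from a nonzero tanh-CNN $f^*$, and the inputs lie outside a null set depending on $f^*$.
3. **Setting (iii).** The data are isotropic and $0<\sigma\le1/m$.

Then the following hold with probability tending to one as $m\to\infty$.

**(a)** The flow converges to a point $\theta(\infty)$ with zero loss.

**(b)** For every $t\in[0,\infty]$ there is a vector $\beta(t)$ such that

$$|f_{\theta(t)}(x)-\beta(t)^{\mathsf T}x|\le m^{-1/2}|x|^3\qquad\text{for all }x\in\mathbb R^d.$$

**(c)** The model rank at $\theta(\infty)$ exceeds $n$. In particular, $\theta(\infty)$ is not linearly stable.

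In setting (iii), one event works for all $\sigma\le1/m$. This setting therefore includes the limit $\sigma\to0$ at a fixed large width.

### 3.2 Failure of the hypothesis

Let $\Delta(f^*)$ be the squared distance from $f^*$ to the linear functions in $L^2(N(0,I_d))$. It is positive for every nonzero tanh-CNN, since such a function is bounded. By Theorem 1(b), the mean squared test error under this law is at least $\Delta(f^*)-o(1)$ at every time. Early stopping therefore does not help.

**Theorem 2 (counterexamples, see Appendix B for proof).** In both cases below, the target is linearly stable at every width that can express it. Nevertheless, with probability tending to one as $m\to\infty$, training selects a linearly unstable global minimizer with test error at least $\Delta(f^*)-o(1)$.

1. **Generic data.** The target is any nonzero tanh-CNN with $m^*$ channels, and $m^*D\le n\le d$. The inputs lie outside a null set, and we are in setting (i) or (ii).
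2. **Arbitrarily small initialization.** The patches are non-overlapping with $p\ge3$, or have stride one with $2\le s_0\le(d_0+1)/2$. For almost every one-channel target and every $D\le n\le d$, there are $n$ inputs on which the conclusion holds for all $0<\sigma\le1/m$.

Table 1 gives examples. Its first row is the MNIST-sized network considered in [1].

| input | kernel | stride | model rank at most | failure range |
|---|---|---|---|---|
| $28\times28$ | $3\times3$ | 1 | 685 | $685\le n\le784$ |
| $28\times28$ | $14\times14$ | 1 | 421 | $421\le n\le784$ |
| $28\times28$ | $4\times4$ | 4 | 65 | $65\le n\le784$ |
| $d$ | $\sqrt d$ | $\sqrt d$ | $2\sqrt d$ | $2\sqrt d\le n\le d$ |

*Table 1. One-channel targets. Settings (i) and (iii) cover each whole range. Setting (ii) covers the regular sample sizes in the last two rows.*

### 3.3 A narrow network recovers the same target

**Theorem 3 (recovery with one channel, see Appendix C for proof).** Take non-overlapping patches, $m=1$, and a target $\phi(\cdot;z^*)$ with $|a^*|=|k^*|=1$. Draw $n\ge CD\log D$ independent standard Gaussian inputs, where $C$ is an absolute constant. With probability at least $1-1/D$ over the inputs, the following holds. For almost every $\xi$ and all sufficiently small $\sigma$, gradient flow from $\sigma\xi$ converges to $\pm z^*$, and so recovers the target exactly.

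For this target, with $g\sim N(0,1)$,

$$\Delta(f^*)=\Delta_0:=\mathbb E\tanh^2g-(\mathbb E\,g\tanh g)^2\approx0.027$$

in every dimension. Theorems 1 and 3 give the following separation.

**Corollary 1 (widening destroys recovery).** Take this target with $p=s=\sqrt d$, and $CD\log D\le n\le d$ Gaussian inputs. Let $\sigma=m^{-\gamma}$ with $1/2\le\gamma<1$, or with any $\gamma\ge1/2$ if $n=d$. For a set of inputs of probability at least $1-1/D$, both statements below hold with probability tending to one over the initializations as $m\to\infty$.

- The one-channel network with scale $\sigma$ reaches zero test error.
- The $m$-channel network with the same scale reaches zero training loss and has test error at least $\Delta_0-o(1)$.

## 4 Theory of the training dynamics

All channels solve the same equation, driven by the residual:

$$\dot z=-H(r)z+E(r,z),\qquad H(r)=\begin{pmatrix}0&G(r)\\G(r)^{\mathsf T}&0\end{pmatrix},\qquad G(r)=\sum_\mu r_\mu P(x_\mu).\tag{1}$$

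The remainder $E$ is holomorphic in $z$ near zero, where $|E|\le C|r||z|^3$. Linear independence of the inputs gives $c|r|\le\|H(r)\|\le C|r|$. Define

$$\tau(t)=\int_0^t|r|,\qquad \dot U=-H(r)U,\qquad U(0)=I.$$

The matrix $S=\operatorname{diag}(I_p,-I_s)$ anticommutes with $H(r)$. Hence

$$U^{\mathsf T}SU=USU^{\mathsf T}=S,\qquad\|U^{-1}\|=\|U\|.\tag{2}$$

This is the usual conservation of imbalance in linear networks [8, 10].

Call a parameter *diffuse* if $\max_c|z_c|\le m^{-2/5}$.

**Lemma 1 (persistence of diffuseness).** Let $\sigma=m^{-\gamma}$. Put $\bar\tau=\log^4m$ if $1/2\le\gamma<1$. Alternatively, for any fixed $\gamma\ge1/2$ and $B>0$, put $\bar\tau=B\log m$. With probability tending to one, $\theta(t)$ is diffuse and $\|U(t)\|\le1/\sigma$ whenever $\tau(t)\le\bar\tau$.

For large $\gamma$, the nonlinear terms can exceed the initialization and change the trajectory. We show that each channel still stays close to one common polynomial of bounded degree, evaluated at its seed $\xi_c$. Such a polynomial cannot concentrate on a few of $m$ Gaussian points.

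**Lemma 2 (plateaus are short).** There are $\varepsilon_0\in(0,1)$ and $C_0$, depending only on the patch map and the inputs, with the following property. If $\|U\|\le1/\sigma$ and $|r(t)-v|\le\varepsilon_0|v|$ on $[t_1,t_2]$, then

$$|v|(t_2-t_1)\le C_0\log(1/\sigma).$$

**Lemma 3 (total residual).** With probability tending to one, $\tau(\infty)\le C\log^3m$ in setting (i), and $\tau(\infty)\le C\log m$ in setting (ii).

Lemma 3 shows that the budget $\bar\tau$ in Lemma 1 is never exhausted. The network is therefore diffuse at all times.

## 5 Conclusions and discussion

Our results bear on four of the answers that [1] derives from the hypothesis.

1. *The effective size of parameters.* The model rank does not predict the data needed by gradient flow. Recovery can fail with quadratically more samples.
2. *The implicit bias.* Training can select a minimizer of model rank above $n$ while a linearly stable target is available.
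3. *Free expressiveness.* It holds for the model rank, but Corollary 1 shows that it fails for training.
4. *The benefit of weight sharing.* With non-overlapping patches, a one-channel network without weight sharing has $d+p$ parameters. The wide CNN still fails at $n=d$, which is nearly that many samples.

The results have three limitations. First, the required width depends on the data, and we have not estimated it. Second, for $\sigma$ smaller than every power of $1/m$, we prove failure only on isotropic data; the generic case remains open. Third, the mechanism needs a model rank of at most $d$. It says nothing against the hypothesis for fully-connected networks or for one-dimensional stride-one CNNs, which are the networks used in the experiments of [1].

## Appendix A. Details of the wide-network theory

### A.1 Theoretical preparation

The constants $c,C$ may depend on the patch map, the data and $\gamma$, but not on $m$. We take $m$ large.

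For any fixed degree $N$, the following events have probability tending to one. We work on their intersection.

- **(E1)** $\max_c|\xi_c|\le\log m$, and $\|m^{-1}\sum_c\xi_c\xi_c^{\mathsf T}-I\|\le m^{-1/4}$.
- **(E2)** Every real polynomial $q$ of degree at most $N$ satisfies $\frac12\mathbb Eq(\xi)^2\le m^{-1}\sum_cq(\xi_c)^2\le2\mathbb Eq(\xi)^2$.
- **(E3)** The seeds in the unit ball form a $(1/\log m)$-net of that ball.

Event (E2) is the law of large numbers for a finite moment matrix. Event (E3) follows from a union bound over a cover by polylogarithmically many small balls.

The flow exists for all time, since $\int|\dot\theta|^2\le L(\theta(0))$. By (E1), $|\theta(0)|^2\le2D$ and $|r(t)|\le|r(0)|\le C$.

Let $Z$, $A$, $K$ be the matrices with columns $z_c$, $a_c$, $k_c$, and put $W=AK^{\mathsf T}$. Write $\mathrm{sv}_j$ for the $j$-th largest singular value. At a diffuse parameter, $\sum|z_c|^4\le m^{-3/5}$ and $\sum|z_c|^6\le m^{-7/5}$. Therefore

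$$|f_\theta(x)-\langle W,P(x)\rangle|\le Cm^{-3/5}|x|^3,\qquad |\nabla L-H(r)Z|\le Cm^{-7/10}|r|.\tag{3}$$

The first bound holds for all $x$, because $|\tanh u-u|\le|u|^3/3$.

We also have $z\cdot\nabla\phi=2\phi+O(|z|^4)$. Thus $\frac{d}{dt}|\theta|^2=-4r\cdot(r+y)+O(|r|)$. As long as the trajectory is diffuse,

$$|\theta|^2\le C(1+\tau).\tag{4}$$

Finally, $-\frac d{dt}|r|=|\nabla L|^2/|r|$. At times when $|\nabla L|\ge\nu|r|$, this gives

$$|\dot\theta|\le-\nu^{-1}\tfrac d{dt}|r|,\qquad |r|\le-\nu^{-2}\tfrac d{dt}|r|.\tag{5}$$

### A.2 Proof of Lemma 1

**The budget $\log^4m$, for $\gamma<1$.** Write $z_c=\sigma U\zeta_c$, so that $\zeta_c(0)=\xi_c$. Consider the initial time interval on which $\tau\le\log^4m$, the parameter is diffuse, and $\max_c|\zeta_c-\xi_c|\le1/4$.

On this interval, the matrix with columns $\zeta_c$ has smallest singular value at least $\sqrt m/2$. Hence $\sigma\|U\|\sqrt m/2\le|\theta|$. By (4),

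$$\sigma\|U\|\le Cm^{-1/2}\log^2m,\qquad |z_c|\le Cm^{-1/2}\log^3m.$$

Since $\dot\zeta_c=\sigma^{-1}U^{-1}E(r,z_c)$, identity (2) gives

$$|\zeta_c-\xi_c|\le Cm^{2\gamma-2}\log^{15}m=o(1).\tag{6}$$

The last two conditions defining the interval hold with room to spare. So the interval can end only when $\tau=\log^4m$.

By (2), the last $s$ rows $U_k$ of $U$ satisfy $U_kU_k^{\mathsf T}\succeq I$. We therefore also obtain

$$\mathrm{sv}_s(K)\ge\sigma\sqrt m/2\ge m^{-1/2}/2.\tag{7}$$

**The budget $B\log m$, for any $\gamma$.** In this part, constants may also depend on $B$. Keep the realized residual $r(t)$ fixed, and let $\Phi_t(\xi)$ solve (1) from $\sigma\xi$. Thus $z_c(t)=\Phi_t(\xi_c)$. Consider the initial interval on which

$$\tau\le B\log m,\qquad\sup_{|\xi|\le\log m}|\Phi_t(\xi)|\le m^{-2/5}.\tag{8}$$

For small complex $z$, equation (1) gives $|\dot z|\le\Lambda|r||z|$ for a constant $\Lambda$. Divide the interval into at most $J=\lceil10\Lambda B\rceil$ blocks, on each of which $\tau$ increases by at most $(\log m)/(10\Lambda)$.

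Consider the flow map of (1) from the start of a block to any time in that block. By Grönwall's inequality, it is holomorphic on the complex ball $|z|\le m^{-1/5}$ and bounded there by $m^{-1/10}$. Cauchy's estimates give two facts on the smaller ball $|z|\le2m^{-2/5}$:

- the map is $Cm^{1/10}$-Lipschitz;
- it differs from its Taylor polynomial of degree $J+6$ by at most $Cm^{-(J+6)/5}$.

Replace each block map by this Taylor polynomial and compose. By induction over the blocks, the accumulated error is at most $Cm^{J/10-(J+6)/5}\le1/m$. Together with (8), this bound keeps the approximating points in the smaller ball, so the induction continues.

We obtain a polynomial map $Q_t$ of degree at most $N=(J+6)^J$ such that

$$\sup_{|\xi|\le\log m}|\Phi_t(\xi)-Q_t(\xi)|\le1/m,\qquad Q_t(0)=0,\qquad DQ_t(0)=\sigma U(t).\tag{9}$$

The degree $N$ is deterministic and independent of $m$. Although $Q_t$ depends on the seeds, (E2) applies to all polynomials of this degree at once. With (4) and (9), it gives

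$$\mathbb E|Q_t(\xi)|^2\le\frac2m\sum_c|Q_t(\xi_c)|^2\le\frac{C\log m}{m}.$$

All norms on this finite-dimensional polynomial space are equivalent. So every coefficient of $Q_t$ is $O(\sqrt{\log m/m})$. Consequently $\sigma\|U\|\le1$, and

$$\sup_{|\xi|\le\log m}|\Phi_t(\xi)|\le Cm^{-1/2}(\log m)^{N+1/2}<m^{-2/5}.$$

The interval can therefore end only when $\tau=B\log m$. ∎

### A.3 Proof of Lemma 2

Assume $v\ne0$, and put $M=-H(v)$. Its spectrum is symmetric, so its top eigenvalue is $\lambda=\|M\|\ge c|v|$. There are only $D$ eigenvalues. Hence some $b\in[\lambda/2,\lambda)$ is at distance at least $\lambda/(4D)$ from all of them. Choose $\varepsilon_0$ so that $R(t)=H(v)-H(r(t))$ satisfies $\|R\|\le\lambda/(8D)$.

Solve $\dot w=(M+R)w$, starting from a top eigenvector at time $t_1$. Put $e=w/|w|$ and $\varrho=e^{\mathsf T}Me$. Then

$$\dot\varrho=2|(M-\varrho)e|^2+2\langle(M-\varrho)e,Re\rangle.$$

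At $\varrho=b$ we have $|(M-\varrho)e|\ge\lambda/(4D)>\|R\|$, so this derivative is positive. Thus $\varrho\ge b$ throughout, and $\frac d{dt}\log|w|\ge\lambda/4$. By (2),

$$e^{\lambda(t_2-t_1)/4}\le\|U(t_2)U(t_1)^{-1}\|\le\sigma^{-2}.\qquad∎$$

### A.4 Proof of Lemma 3 in setting (i)

We work while $\tau\le\log^4m$. The Hessian of $L$ is $(Dr)^{\mathsf T}Dr$ plus a block-diagonal matrix of norm at most $C|r|$. Since $\dot r=-Dr\,\nabla L$,

$$\tfrac d{dt}|\nabla L|^2\le-2|\dot r|^2+C|r||\nabla L|^2.\tag{10}$$

Let $I$ be the time interval on which $\rho/2\le|r|\le\rho$. Then $\int_I|\nabla L|^2\le\rho^2/2$. If $I$ is longer than $1/\rho$, its first $1/\rho$ units of time contain a point $t_1$ with $|\nabla L|^2\le\rho^3/2$. Integrating (10) from this point gives

$$\int_{I\cap[t_1,\infty)}|\dot r|^2\le C\rho^3.$$

Put $\ell=3C_0\log(1/\sigma)$, and cut the rest of $I$ into pieces of length $\ell/\rho$. By Lemma 2, on each complete piece $r$ moves by more than $\varepsilon_0\rho/2$ from its initial value. By Cauchy–Schwarz, that piece contributes at least $\varepsilon_0^2\rho^3/(4\ell)$ to the last integral. There are thus at most $C\ell$ pieces, and

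$$\int_I|r|\le C\log^2m.$$

There are $O(\log m)$ dyadic levels between $|r(0)|$ and $1/m$. To treat smaller residuals, note that (3) and (7) give

$$|\nabla L|\ge|G(r)K|-Cm^{-7/10}|r|\ge cm^{-1/2}|r|.$$

By (5), the times with $|r|\le1/m$ contribute at most $C$ to $\tau$. Hence $\tau\le C\log^3m$, and the budget is never reached. ∎

### A.5 Proof of Lemma 3 in setting (ii)

Write $\mathcal A(W)=(\langle W,P(x_\mu)\rangle)_\mu$, and let $h=\lceil n/p\rceil$.

**Step 1: Generic properties of the data.** For almost all inputs:

- **(G1)** $\mathcal A(W)\ne0$ whenever $0<\operatorname{rank}W<h$;
- **(G2)** $\mathcal A(W)\ne y$ whenever $\operatorname{rank}W<h$;
- **(G3)** $\operatorname{rank}G(r)>s-h$ whenever $r\ne0$.

The matrices of rank below $h$ form an algebraic cone of dimension $(h-1)(p+s-h+1)<n$. A generic subspace of codimension $n$ meets it only at zero, which gives (G1). The cone of rank at most $s-h$ has codimension $h(p-s+h)\ge n$. A generic subspace of dimension $n$ meets it only at zero, which gives (G3).

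For (G2), let $X=(x_1,\dots,x_n)$. The pairs $(X,\mathcal A(W))$ with $\operatorname{rank}W<h$ form a semialgebraic set of dimension below $nd+n$. So some nonzero polynomial vanishes on them.

No nonzero polynomial vanishes on the graph of $f^*$. Indeed, along a generic line through zero, $f^*$ is nonconstant and converges exponentially fast to its limit, which an algebraic function cannot do. Treating one sample at a time, the same holds for the product of $n$ such graphs. Substituting $y_\mu=f^*(x_\mu)$ into the polynomial therefore gives a nonzero analytic function of $X$. Its zero set is null, which proves (G2).

Homogeneity, compactness and truncated singular value decompositions now give

$$|W|\le C(|\mathcal AW|+\mathrm{sv}_h(W)),\qquad|\mathcal AW-y|+\mathrm{sv}_h(W)\ge c,\qquad|G(r)K|\ge c|r|\,\mathrm{sv}_h(K).\tag{11}$$

For the middle bound, (G1) makes the image of the cone of rank below $h$ closed, and (G2) excludes $y$ from it. For the last bound, (G3) says that $G(r)$ vanishes on no $h$-dimensional subspace.

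We now work while $\tau\le B\log m$. All constants below are independent of $B$, provided $m$ is large enough in terms of $B$.

**Step 2: The parameters stay bounded.** By (3),

$$\big\|\tfrac d{dt}(Z^{\mathsf T}SZ)\big\|\le Cm^{-7/10}|\theta||r|.$$

By (4), the integral of the right side is $o(1)$. Hence $\|A^{\mathsf T}A-K^{\mathsf T}K\|\le C$. It follows that

$$\|K\|^4\le\|W\|^2+C\|K\|^2,\qquad\|A\|^2\le\|K\|^2+C.$$

We also have $|\mathcal AW|\le C$ and $\mathrm{sv}_h(W)\le\|A\|\,\mathrm{sv}_h(K)$. The first bound in (11) thus gives

$$|\theta|^2\le C(1+|W|)\le C(1+|\theta|\,\mathrm{sv}_h(K)).$$

Whenever $\mathrm{sv}_h(K)\ge1$, estimates (3) and (11) give $|\nabla L|\ge c|r|$. By (5), the distance travelled during all such times is at most $C$. Singular values are 1-Lipschitz, so $\mathrm{sv}_h(K)\le C$ throughout. Hence $|\theta|\le C$.

**Step 3: Small residuals.** By (11) and Step 2, there is $\rho_0>0$ such that $|r|\le\rho_0$ implies $\mathrm{sv}_h(K)\ge c$. Then $|\nabla L|\ge c|r|$. By (5), these times contribute at most $C$ to $\tau$.

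**Step 4: The rest of the trajectory has bounded length.** Put $L_0=\frac12|\mathcal AW-y|^2$. We use the Łojasiewicz gradient inequality [15] in the following form. On a compact set, a polynomial $L_0$ with finite, nonempty set of critical values $V$ satisfies

$$|\nabla L_0|\ge c\operatorname{dist}(L_0,V)^\vartheta\qquad\text{for some }c>0\text{ and }\vartheta\in(0,1).$$

Both $L_0$ and $|\nabla L_0|$ depend only on $ZZ^{\mathsf T}$. We may therefore apply the inequality to $D\times D$ matrices, so $V$, $c$ and $\vartheta$ do not depend on $m$.

By (3) and Step 2, $|L-L_0|+|\nabla L-\nabla L_0|\le Cm^{-3/5}$. When $\operatorname{dist}(L,V)\ge m^{-1/2}$, the same inequality therefore holds for $L$, with a smaller constant. The distance travelled at these times is at most

$$C\int_0^{L(\theta(0))}\operatorname{dist}(u,V)^{-\vartheta}\,du\le C.$$

The other times with $|r|\ge\rho_0$ have total duration at most $B\log m/\rho_0$. During them the loss falls by at most $2|V|m^{-1/2}$. By Cauchy–Schwarz, the distance travelled during them is $o(1)$.

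Since $\|Dr\|\le C$, the residual has total variation at most $C$ while $|r|\ge\rho_0$. Divide this period into at most $C$ intervals, each with variation at most $\varepsilon_0\rho_0$. Lemma 2 applies to each interval. Together with Step 3, this gives $\tau\le C_1\log m$, with $C_1$ independent of $B$. For $B=2C_1$, the budget is never reached. ∎

### A.6 Isotropic data

Put $X_1=P(x_1)$ and $H_1=H(e_1)$. The eigenvalues of $H_1$ lie in $\{1,0,-1\}$. The orthogonal projection $\Pi$ onto its top eigenspace has the form

$$\Pi\xi=(X_1\kappa,\kappa),\qquad\kappa=\tfrac12(X_1^{\mathsf T}\xi^a+\xi^k)\sim N(0,\tfrac12I_s).$$

Define a scalar reference solution by

$$\dot b=(y_1-sb^2)b,\qquad b_0=\sigma\sqrt{m/2}=o(1),\qquad\bar r=(sb^2-y_1)e_1.$$

Fix a small $\delta\le1/4$. Let $T$ be the time at which $sb^2=(1-\delta)y_1$. Since $\dot b\ge\delta y_1b$ before $T$, we have $\int_0^T(b+b^2)\le C_\delta$, uniformly in $\sigma$.

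Write $z_c=\sqrt{2/m}\,b\,w_c$, so that $w_c(0)=\xi_c$. Equation (1) becomes

$$\dot w_c=(y_1-sb^2)(H_1-I)w_c+O\big((|r-\bar r|+|z_c|^2)|w_c|\big).$$

The linear part generates contractions. Its solution from $\xi_c$ is $\bar w_c=\Pi\xi_c+O((b_0/b)|\xi_c|)$.

Put $\eta(t)=\max_c|w_c-\bar w_c|/|\xi_c|$. While $\eta\le1$, (E1) gives

$$|z_c|\le Cbm^{-1/2}\log m,\qquad W=b^2\big(X_1+o(1)+O(\eta+b_0/b)\big).$$

Isotropy gives $\mathcal A(X_1)=se_1$. The nonlinear part of the output is $O(\sum|z_c|^4)=o(b^2)$. Duhamel's formula therefore yields

$$\eta(t)\le C\int_0^t\big(b^2(\eta+o(1))+bb_0\big).$$

By Grönwall's inequality, $\eta=o(1)$ on $[0,T]$, uniformly in $\sigma\le1/m$. In particular,

$$|r(T)|\le2\delta y_1,\qquad KK^{\mathsf T}=b(T)^2I+o(1)\quad\text{at time }T.$$

Continue after $T$ while the parameter is diffuse and $\mathrm{sv}_s(K)\ge\frac12\sqrt{y_1/s}$. There $|\nabla L|\ge c|r|$, with $c$ independent of $\delta$. By (5), the remaining distance and the remaining increase of $\tau$ are both at most $C\delta$.

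For small $\delta$, the lower bound on $\mathrm{sv}_s(K)$ is never reached, and each $|z_c|$ grows by at most a constant factor. The trajectory is thus diffuse forever, and $\tau(\infty)<\infty$. Moreover,

$$z_c(\infty)=U(\infty)U(T)^{-1}z_c(T)+O(|z_c(T)|^3),\qquad\|U(\infty)U(T)^{-1}\|\le C.\tag{12}$$

### A.7 Proof of Theorem 1

In all three settings, the trajectory is diffuse forever and $\tau(\infty)<\infty$. Since $|\dot\theta|\le C|r||\theta|$, it converges. Since $|r|$ is monotone and integrable, it tends to zero. This proves (a), and (3) proves (b).

For (c), we claim that there are a scalar $\lambda>0$ and a polynomial map $q:\mathbb R^D\to\mathbb R^s$ such that

$$\lambda k_c(\infty)=q(\xi_c)+o(1)\qquad\text{whenever }|\xi_c|\le1.$$

Here $q$ has bounded degree, coefficient norm one, and $q(0)=0$. In setting (i), use (6) and normalize $U_k(\infty)$. In setting (ii), use (9) and normalize a subsequential limit of the kernel part of $Q_t$. In setting (iii), use (12). In the last two settings, $|K(\infty)|\ge c$ and (E2) show that the coefficient norm before normalization is at least $cm^{-1/2}$. The normalized error is therefore $o(1)$.

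These polynomials form a compact family. On the unit ball they are uniformly Lipschitz, and $|q|$ takes every value in a fixed interval $[0,c]$. By (E3), the number of distinct nonzero values of $|k_c(\infty)|$ tends to infinity with $m$.

Let $x^{(1)}$ denote the first patch. The tangent space contains every function $\tanh(k_c(\infty)^{\mathsf T}x^{(1)})$. Such functions are linearly independent when their weights are nonzero and distinct up to sign [1, Proposition 2]. Hence the model rank exceeds $n$. ∎

## Appendix B. Details of the counterexamples

Part 1 of Theorem 2 follows from Theorem 1 and the generic linear stability recalled in Section 2. For part 2, it suffices to construct isotropic data, with independent inputs, on which $(z^*,0,\dots,0)$ is linearly stable. Both architectures have $p\ge3$.

**Step 1: The first input and the target.** For non-overlapping patches, take any $x_1$ such that $P(x_1)$ has orthonormal columns. For stride one, take the indicator of pixel $(s_0,s_0)$. This pixel occurs once in every kernel position, in distinct patches, so $P(x_1)$ again has orthonormal columns. In both cases, $x\perp x_1$ implies $\langle P(x),P(x_1)\rangle=0$.

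Take a target with every $a_i^*\ne0$ and $f^*(x_1)\ne0$. Replacing $x_1$ by $-x_1$ if needed gives $y_1>0$. For stride one, identify images and kernels with polynomials in $t_1,t_2$. Require also that $k^*$ be irreducible of bidegree $(s_0-1,s_0-1)$. Almost every target satisfies these conditions.

Put $u(x)=P(x)k^*$ and $\mathcal N=\{x\perp x_1:u(x)=0\}$. We need two facts:

- **(F1)** $u$ maps $x_1^\perp$ onto $\mathbb R^p$.
- **(F2)** If $P(x)k=0$ for all $x\in\mathcal N$, then $k$ is a multiple of $k^*$.

Let $T_ik\in\mathbb R^d$ be the kernel $k$ placed at patch $i$. Fact (F1) says that $T_1k^*,\dots,T_pk^*,x_1$ are linearly independent. For non-overlapping patches, nontrivial combinations of the $T_ik^*$ have rank one, whereas $P(x_1)$ has rank $s\ge2$. For stride one, they are nonzero polynomial multiples of $k^*$, whereas $x_1$ is a monomial.

Under the assumption of (F2), each $T_ik$ lies in the span of these $p+1$ vectors. So some nontrivial combination $c_1T_1k+c_2T_2k$ lies in the span of the $T_ik^*$. For non-overlapping patches, this gives the claim directly. For stride one, choose patches 1 and 2 adjacent, so that $k^*$ divides $(c_1+c_2t_1)k$. Irreducibility and the degree bound give the claim.

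**Step 2: The zero set.** Let $\mathcal Z=\{x\perp x_1:f^*(x)=0\}$, and put $v_i=\tanh u_i$. By (F1), $\mathcal Z$ is analytically isomorphic to

$$\mathcal N\times\{v\in(-1,1)^p:a^*\cdot v=0\}.$$

It is thus a connected analytic manifold.

Eliminating $v_p$ and inspecting the coefficients of $v_1v_2$ and $v_1^2v_2$ gives two observations about the hyperplane $a^*\cdot v=0$. A form $\sum c_iv_i^2$ vanishes on it only if $c=0$. The form $\sum a_i^*v_i^3$ does not vanish on it.

The set $\mathcal Z$ spans $x_1^\perp$. Indeed, a linear form on $x_1^\perp$ vanishing on $\mathcal Z$ equals $\sum c_i\operatorname{artanh}v_i$ for some $c$. Its linear term forces $c\in\mathbb Ra^*$, and its cubic term then forces $c=0$.

Next, suppose that a tangent function

$$\psi(x)=\sum_ib_iv_i+\sum_ia_i^*(1-v_i^2)(P(x)k)_i$$

vanishes on $\mathcal Z$. Translating by $x'\in\mathcal N$ and using the first observation gives $P(x')k=0$. So $k=\alpha k^*$ by (F2). The cubic term of $\psi$ in $v$ is then $-\frac23\alpha\sum a_i^*v_i^3$, which forces $\alpha=0$. Finally $b\in\mathbb Ra^*$, so $\psi$ is a multiple of $f^*$.

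**Step 3: The remaining inputs.** Choose $x_2,\dots,x_n\in\mathcal Z$ that are linearly independent and on which the tangent functions have evaluation rank $D-1$. By Step 2, each requirement can be met when $D\le n\le d$. Each follows from the nonvanishing of an analytic function on the connected manifold $\mathcal Z^{n-1}$, so they can be met together.

Since $f^*(x_1)\ne0$, adding $x_1$ raises the evaluation rank to $D$. The data are isotropic, and the target is linearly stable. Setting (iii) of Theorem 1 completes the proof. ∎

## Appendix C. Details of the narrow-network theory

We compare the empirical and population losses, following the general approach of [16]. Rescale time so that the loss is $L_n=L/n$, and put $L_\infty=\mathbb EL_n$. Constants in this appendix do not depend on $p$ or $s$.

**Step 1: Concentration.** Fix $R,\delta>0$. If $n\ge C_{R,\delta}D\log D$, then with probability at least $1-1/D$,

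$$|\nabla L_n(z)-\nabla L_\infty(z)|\le\delta\min(|z|,|z-z^*|)\qquad\text{for all }|z|\le R.\tag{13}$$

To see this, take a unit vector $w=(b,l)$. The derivative $\partial_w\phi(x;z)$ is a sum of independent centered terms, one for each patch $x^{(i)}$. The $i$-th term is bounded by $|b_i||k\cdot x^{(i)}|+|a_i||l\cdot x^{(i)}|$. The sum therefore has sub-Gaussian norm at most $C|z|$.

Integrating along a segment, $\phi(x;z)-\phi(x;z^*)$ has sub-Gaussian norm at most $C_R|z-z^*|$. The product of these two variables has subexponential norm at most $C_R|z||z-z^*|$.

Write $z=z^\circ+te$, with $z^\circ\in\{0,z^*\}$ and $|e|=1$, and divide the product by $t$. By Bernstein's inequality, its empirical mean deviates by more than $\delta/2$ with probability at most $2e^{-c_{R,\delta}n}$.

The quotient is Lipschitz in $(t,e,w)$, with a constant bounded by a fixed polynomial in $D$ and $|x|$. By Markov's inequality, the empirical mean of this constant is polynomial in $D$, except with probability $1/(2D)$. A net of size $\exp(C_{R,\delta}D\log D)$ now proves (13).

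**Step 2: The population loss.** Let $q(k,k')=\mathbb E\tanh(k\cdot x^{(1)})\tanh(k'\cdot x^{(1)})$. Then

$$L_\infty=\tfrac12|a|^2q(k,k)-(a\cdot a^*)q(k,k^*)+\text{const}.$$

On each fixed ball, its derivatives up to order three have dimension-independent bounds. By rotational symmetry, the plane $\mathcal P=\{(\alpha a^*,\kappa k^*)\}$ is invariant under its gradient flow.

The matrix $M=-\nabla^2L_\infty(0)$ vanishes on $\mathcal P^\perp$. On $\mathcal P$ its eigenvalues are $\pm\lambda_0$, where $\lambda_0=\mathbb E\operatorname{sech}^2g$. Its top eigenvector is $v=z^*/\sqrt2$.

Decompose $(b,l)$ along $a^*$ and $k^*$. The Hessian form at $z^*$ is

$$\mathbb E(b_\parallel\tanh g+l_\parallel g\operatorname{sech}^2g)^2+|b_\perp|^2\mathbb E\tanh^2g+|l_\perp|^2\mathbb E\operatorname{sech}^4g\ \ge\ c(|b|^2+|l|^2).$$

By (13), there is an absolute $\varepsilon_1>0$ such that, for small $\delta$, both flows converge to $z^*$ from its $\varepsilon_1$-neighborhood. The distance to $z^*$ decreases along them.

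**Step 3: The population flow in the plane.** For $\alpha,\kappa>0$, the flow has the form

$$\dot\alpha=c_1(\kappa)(h_1(\kappa)-\alpha),\qquad\dot\kappa=\alpha c_2(\kappa)(h_2(\kappa)-\alpha),\qquad c_1,c_2>0.$$

Here $h_1$ and $h_2$ are averages of $\tanh g/\tanh\kappa g$ over $g>0$. Their weights, relative to the Gaussian law, are $\tanh^2\kappa g$ and $g\tanh(\kappa g)\operatorname{sech}^2(\kappa g)$.

The ratio of the second weight to the first is $2g/\sinh(2\kappa g)$, which decreases in $g$. The averaged function increases for $\kappa>1$ and decreases for $\kappa<1$. Thus $h_2<h_1$ for $\kappa>1$, and $h_2>h_1$ for $\kappa<1$. The only equilibrium in the open quadrant is $(1,1)$.

We also have:

- $h_1\ge\mathbb E\tanh^2g$ for all $\kappa$, and $h_1\le1$ for $\kappa\ge1$;
- $h_1\to\infty$ as $\kappa\to0$;
- $h_2=O(1/\kappa)$ as $\kappa\to\infty$.

Choose $0<\alpha_-<\inf h_1$, and then a large $\kappa_+$ with $h_2(\kappa_+)<\alpha_-$. Choose a small $\kappa_-<1$ such that $\alpha_+:=h_1(\kappa_-)$ is the maximum of $h_1$ on $[\kappa_-,\infty)$. The rectangle $[\alpha_-,\alpha_+]\times[\kappa_-,\kappa_+]$ is forward invariant. Such rectangles exhaust the quadrant. Since the flow is a gradient flow, every trajectory in the quadrant converges to $(1,1)$.

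**Step 4: Leaving the origin.** By (13), $M_n=-\nabla^2L_n(0)$ is within $\delta$ of $M$. For fixed $t$, we have $z(t)/\sigma\to e^{tM_n}\xi$ as $\sigma\to0$. So for almost every $\xi$, the trajectory enters the cone

$$\mathcal C=\{z:z\cdot v\ge0.9|z|\}$$

or its negative while $|z|=O(\sigma)$. By the symmetry $z\mapsto-z$, assume the former.

For $|z|\le\varepsilon$, we have $\dot z=Mz+O((\varepsilon+\delta)|z|)$. On the boundary of the cone, $\chi=z\cdot v/|z|$ satisfies

$$\dot\chi\ge\lambda_0\chi(1-\chi^2)-C(\varepsilon+\delta)>0,$$

provided $\varepsilon$ and $\delta$ are small. The trajectory therefore stays in the cone, with $\frac d{dt}|z|\ge\lambda_0|z|/2$, until $|z|=\varepsilon$.

Let $z_\perp$ be the component orthogonal to $\mathcal P$. The orthogonal component of $\nabla L_\infty$ vanishes on $\mathcal P$ and has zero derivative at the origin. Hence

$$\tfrac d{dt}|z_\perp|\le C\varepsilon|z_\perp|+\delta|z|,\qquad\frac d{dt}\frac{|z_\perp|}{|z|}\le-\frac{\lambda_0}4\frac{|z_\perp|}{|z|}+\delta.$$

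The time spent in the cone tends to infinity as $\sigma\to0$. For small $\sigma$, the trajectory thus passes within $C\delta$ of the arc $\Gamma=\mathcal P\cap\mathcal C\cap\{|z|=\varepsilon\}$.

This arc is a compact subset of the open quadrant. By Steps 2 and 3, there are absolute $T$ and $R$ such that all population trajectories from $\Gamma$ stay in $|z|\le R-1$ and are within $\varepsilon_1/2$ of $z^*$ at time $T$. Choose $\delta$ small in terms of $T$ and $R$. By (13) and Grönwall's inequality, the empirical trajectory enters the $\varepsilon_1$-neighborhood of $z^*$. It then converges to $z^*$, which proves Theorem 3. ∎
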